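# Cycling and Convergence of the Adaptive Smooth Optimization Approach for Sparse Covariance Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study Lu's algorithm VSMACS for $l_1$-penalized covariance selection. It restarts Nesterov's smooth method with a Lipschitz constant read off from the largest eigenvalue of the current primal iterate, and its convergence has been known only under the assumption of finitely many restarts. We ask by what factor $\theta$ this constant must be enlarged for the algorithm to converge on every instance with $n$ variables, and show that the answer is of order $\sqrt n$. If $\theta\ge2\sqrt n+2$, the algorithm always terminates, with an explicit iteration bound. If $\theta$ is below a constant multiple of $\sqrt n$, it can enter an exactly periodic orbit with a large duality gap. The original algorithm can cycle even when it starts at the origin and uses its own a priori eigenvalue bounds, for every choice of its three tuning parameters.

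## 1 Introduction

In [10], Lu proposed two first-order algorithms for the sparse covariance selection problem of d'Aspremont et al. [4],

$$\max\{g(X):=\log\det X-\langle\Sigma,X\rangle-\rho\,e^T|X|e:\ \alpha I\preceq X\preceq\beta I\},\tag{1}$$

where $\Sigma\succeq0$ is of order $n$, $\rho>0$ and $0<\alpha<\beta<\infty$. The first applies Nesterov's method [12] to the dual of (1), whose gradient has Lipschitz constant $\rho^2\beta^2$. The second, VSMACS, uses the constant $\rho^2\hat\beta^2$ instead. Here $\hat\beta$ follows the largest eigenvalue of the primal iterate up and down, and the method restarts whenever $\hat\beta$ is updated.

VSMACS was much the faster of the two in the experiments of [10]. Its termination, however, was proved only when $\hat\beta$ is updated finitely often, and proving this finiteness was suggested there as a route to a complete analysis. The spectral projected gradient method in the later paper [11] avoids the difficulty by never lowering its bound. The methods of Guillot et al. [7] and of Dalal and Rajaratnam [3] use a line search.

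The number $\rho^2\hat\beta^2$ bounds the curvature of the dual objective at every point where VSMACS uses a gradient. It need not bound the curvature along the next step. We therefore ask: *by what safety factor $\theta$ must it be multiplied to make the algorithm converge on all instances of order $n$?* We prove the following.

- The factor $2\sqrt n+2$ is sufficient (Theorem 2.3).
- No constant factor is sufficient. In particular, VSMACS itself can cycle on the problem without eigenvalue constraints, with $\alpha$ and $\beta$ computed as prescribed in [10] (Theorem 3.5).
- Cycling persists for all factors up to a constant multiple of $\sqrt n$ (Theorem 3.7).

Lessard et al. [9] and Goujaud et al. [6] have used periodic orbits to disprove convergence of other first-order methods, and Bolte and Pauwels [1] give further nonconvergent examples. In those works the objective is chosen freely from a large class of functions. Here only the data of (1) can be chosen, and we build them from the classical symplectic graphs (see [2]). Our positive result uses Nesterov's estimate functions [12] and the familiar idea of keeping a step inside the Dikin ellipsoid [13]. The exponent $2/3$ in it corresponds to the known $k^{-3/2}$ gradient rate of accelerated methods [8, 5].

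Section 2 states the algorithm and proves sufficiency. Section 3 constructs the periodic orbits, and Section 4 contains some concluding remarks.

### 1.1 Notation

We write $\mathcal S^n$ for the symmetric matrices of order $n$ with the trace inner product, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The all-ones vector is $e$, and $J=ee^T$. The entrywise absolute value, the pseudoinverse and the Kronecker product are denoted by $|X|$, $X^\dagger$ and $\otimes$. We let $\mathcal U=\{U\in\mathcal S^n:|U_{uv}|\le1\ \forall u,v\}$. The projection $\Pi$ onto $\mathcal U$ clips each entry to $[-1,1]$. Finally,

$$a_k=\frac{k+1}2,\qquad A_k=\sum_{i=0}^ka_i=\frac{(k+1)(k+2)}4,\qquad A_{-1}=0 .$$

## 2 Smooth optimization with a safety factor

In this section we describe the algorithm and show that a factor of order $\sqrt n$ makes it converge. We first recall some facts from [10, Section 3]. The dual of (1) minimizes over $\mathcal U$ the convex function

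$$f(U)=\max\{\log\det X-\langle\Sigma+\rho U,X\rangle:\ \alpha I\preceq X\preceq\beta I\}.\tag{2}$$

Its minimum is $f^*=g(X^*)$, where $X^*$ solves (1). The maximizer $X(U)$ in (2) is obtained by replacing each eigenvalue $x$ of $\Sigma+\rho U$ with $\max\{\alpha,1/\max\{x,1/\beta\}\}$. The gradient $\nabla f(U)=-\rho X(U)$ has Lipschitz constant $\rho^2\beta^2$ in the Frobenius norm. We put $\lambda(U)=\lambda_{\max}(X(U))$ and

$$\operatorname{gap}(U):=f(U)-g(X(U))=\rho\sum_{u,v}\big(|X(U)_{uv}|-U_{uv}X(U)_{uv}\big)=\max_{U'\in\mathcal U}\langle\nabla f(U),U-U'\rangle.\tag{3}$$

For $\Sigma\succ0$, the problem without eigenvalue constraints is reduced to (1) in [10, Proposition 3.1] by taking

$$\alpha=\frac1{\|\Sigma\|+n\rho},\qquad\beta=\min\Big\{\frac{n-\alpha\operatorname{Tr}\Sigma}\rho,\ e^T|\Sigma^{-1}|e,\ (n-\rho\sqrt n\alpha)\|\Sigma^{-1}\|-(n-1)\alpha\Big\}.\tag{4}$$

To *restart* means to rename the current point $U_0$ and set $k=0$.

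**Algorithm VSMACS($\theta$).** Let $\epsilon>0$, $\theta\ge1$, $\varsigma_1,\varsigma_2>1$, $\varsigma_3\in(0,1)$ and $U_0\in\mathcal U$ be given. Set $\hat\beta=\beta$ and $k=0$.

1. Update $\hat\beta$ as follows.
   - 1a) If $\hat\beta<\beta$ and $\lambda(U_k)\ge\hat\beta$, take the least integer $s$ with $\varsigma_1^s\hat\beta>\lambda(U_k)$, set $\hat\beta\leftarrow\min\{\varsigma_1^s\hat\beta,\beta\}$, and restart.
   - 1b) Otherwise, if $\lambda(U_k)\le\varsigma_3\hat\beta$, set $\hat\beta\leftarrow\min\{\varsigma_2\lambda(U_k),\beta\}$ and restart.
2. If $\operatorname{gap}(U_k)\le\epsilon$, terminate.
3. With $t=1/(\theta\hat\beta^2)$, compute
$$U_k^{sd}=\Pi\Big(U_k+\frac t\rho X(U_k)\Big),\quad U_k^{ag}=\Pi\Big(U_0+\frac t\rho\sum_{i=0}^ka_iX(U_i)\Big),\quad U_{k+1}=\frac{A_kU_k^{sd}+a_{k+1}U_k^{ag}}{A_{k+1}}.\tag{5}$$
4. Set $k\leftarrow k+1$ and go to step 1.

Formula (5) is Nesterov's iteration with the constant $L=\theta\rho^2\hat\beta^2$. The condition in step 1a is what [10] calls "active". When it fails, replacing $\beta$ by $\hat\beta$ in (2) changes neither $f(U_k)$ nor $X(U_k)$. Hence VSMACS(1) is exactly the algorithm of [10].

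The restarts divide a run into *epochs*. An epoch of length $K$ leads from its own $U_0$ to its own $U_K$.

**Lemma 2.1.** *If $\theta\ge2\sqrt n+2$, then every iteration satisfies*

$$f(U_k^{sd})\le f(U_k)+\langle\nabla f(U_k),U_k^{sd}-U_k\rangle+\tfrac L4\|U_k^{sd}-U_k\|_F^2.\tag{6}$$

*Proof.* If $\hat\beta=\beta$, this follows from $\rho^2\beta^2\le L/2$. Otherwise $\lambda(U_k)<\hat\beta$, so $\Sigma+\rho U_k\succ I/\hat\beta$. Moreover,

$$\rho\|U_k^{sd}-U_k\|_F\le t\|X(U_k)\|_F\le\sqrt n/(\theta\hat\beta).$$

Thus $\Sigma+\rho U\succ I/\beta'$ on the segment $[U_k,U_k^{sd}]$, where $\beta'=\hat\beta/(1-\sqrt n/\theta)$. On this segment we may replace $\beta$ by $\min\{\beta,\beta'\}$ in (2), so $\nabla f$ has Lipschitz constant $\rho^2\beta'^2$ there. This is at most $L/2$, because $\theta(1-\sqrt n/\theta)^2\ge\theta-2\sqrt n\ge2$. ∎

**Lemma 2.2.** *Suppose that (6) holds in the first $K\ge1$ iterations of an epoch. Let $U^*$ minimize $f$ on $\mathcal U$, and put $\delta_k=\|U_0-U^*\|_F^2-\|U_k-U^*\|_F^2$. Then*

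$$120\,\delta_K\ge K^3\min_{k<K}\|U_k^{sd}-U_k\|_F^2,\tag{7}$$

$$2\delta_K\ge\big(f(U_{K-1}^{sd})-f^*\big)/L+\|U_K-U_{K-1}^{sd}\|_F^2.\tag{8}$$

*Proof.* Let $l_i$ be the linearization of $f$ at $U_i$, and let $S_k=\sum_{i\le k}A_i\|U_i^{sd}-U_i\|_F^2$. The function $\frac L2\|U-U_0\|_F^2+\sum_{i\le k}a_il_i(U)$ attains its minimum $\Psi_k$ over $\mathcal U$ at $U_k^{ag}$, where $U^{ag}_{-1}=U_0$. We claim that

$$\Psi_k\ge A_kf(U_k^{sd})+\tfrac L4S_k .$$

Both sides vanish for $k=-1$. Assume the claim for $k-1$, and put $Z=(A_{k-1}U_{k-1}^{sd}+a_kU_k^{ag})/A_k$. Then $Z-U_k=(a_k/A_k)(U_k^{ag}-U_{k-1}^{ag})$. Using strong convexity, $f\ge l_k$ and $a_k^2\le A_k$, we obtain

$$\Psi_k\ge\Psi_{k-1}+\tfrac L2\|U_k^{ag}-U_{k-1}^{ag}\|_F^2+a_kl_k(U_k^{ag})\ge\tfrac L4S_{k-1}+A_k\big[l_k(Z)+\tfrac L2\|Z-U_k\|_F^2\big].$$

The bracket is minimized over $Z\in\mathcal U$ at $U_k^{sd}$, so (6) proves the claim.

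Comparing each of these two strongly convex minimizations with the value at $U^*$ gives

$$\|U_k^{ag}-U^*\|_F^2\le\|U_0-U^*\|_F^2-\tfrac{2A_k}L\big(f(U_k^{sd})-f^*\big)-\tfrac12S_k,\qquad\|U_k^{sd}-U^*\|_F\le\|U_k-U^*\|_F .$$

The identity for the squared norm of a convex combination now yields

$$A_{k+1}\delta_{k+1}\ge A_k\delta_k+a_{k+1}\Big[\tfrac{2A_k}L\big(f(U_k^{sd})-f^*\big)+\tfrac12S_k\Big]+\frac{A_kA_{k+1}}{a_{k+1}}\|U_{k+1}-U_k^{sd}\|_F^2 .$$

Hence all $\delta_k$ are nonnegative, and the case $k=K-1$ gives (8). Summing over $k<K$ gives (7), since

$$\sum_{k<K}\frac{a_{k+1}}2\sum_{i\le k}A_i\ge\frac1{96}\sum_{k<K}(k+1)(k+2)(k+3)(k+4)\ge\frac{A_KK^3}{120}.\qquad∎$$

**Theorem 2.3.** *Let $\theta\ge2\sqrt n+2$ and $\Gamma=2\rho\beta n^{3/2}+4\theta\rho^2\beta^2n^2$. For every instance of (1) and every $U_0\in\mathcal U$, the following hold.*

1. *VSMACS($\theta$) terminates after at most $120(\Gamma/\epsilon)^2$ iterations.*
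2. *If $\varsigma_2\varsigma_3<1$, the run with step 2 deleted has a finite number $E$ of epochs, and VSMACS($\theta$) terminates after at most $5(E\Gamma/\epsilon)^{2/3}$ iterations.*

*Proof.* The set $\mathcal U$ has diameter $2n$. By (3) and the optimality condition for $U_k^{sd}$,

$$\operatorname{gap}(U_k)\le\big(\|\nabla f(U_k)\|_F+2nL\big)\|U_k^{sd}-U_k\|_F\le\frac\Gamma{2n}\|U_k^{sd}-U_k\|_F .$$

Consider any initial part of the run before termination, with epoch lengths $K_1,K_2,\dots$. The quantities $\delta$ of these epochs telescope to at most $4n^2$. So (7) gives $\sum_jK_j^3\le120(\Gamma/\epsilon)^2$. This proves statement 1. By Hölder's inequality it also proves the bound in statement 2, once $E$ is known to be finite.

Suppose that $\varsigma_2\varsigma_3<1$ and that there are infinitely many epochs. Their quantities $\delta$ tend to zero, so (8) shows that $f(U)\to f^*$ along the restart points. Strong concavity in (2) gives $\|X(U)-X^*\|_F^2\le2\beta^2(f(U)-f^*)$. Therefore the values $\lambda,\lambda'$ of $\lambda(\cdot)$ at consecutive restart points satisfy $\lambda'/\lambda\to1$.

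After a restart by step 1b, the next restart requires either $\lambda'\ge\varsigma_2\lambda$ or $\lambda'\le\varsigma_2\varsigma_3\lambda$. Thus all sufficiently late restarts are by step 1a. This is impossible, since each of them multiplies $\hat\beta$ by at least $\varsigma_1$ or sets it to $\beta$. ∎

**Remark 2.4.** The proof of Lemma 2.1 also gives (6) whenever $\theta\ge2$ and either $\hat\beta=\beta$ or $\Sigma+\rho U_k^{sd}\succ\sqrt{2/\theta}\,I/\hat\beta$. One Cholesky factorization decides this. In the usual manner of backtracking, one can start with $\theta=2$ and, when the test fails, double $\theta$ and restart at $U_k$. There are at most $\lceil\log_2(\sqrt n+1)\rceil$ failures, and statement 1 holds with $\theta=4\sqrt n+4$ in $\Gamma$.

## 3 Periodic orbits

In this section we show that the order $\sqrt n$ cannot be lowered. Subsection 3.1 defines a family of instances, and Subsection 3.2 analyzes two kinds of epochs on it. Subsections 3.3 and 3.4 assemble the orbits.

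The mechanism is as follows. At a certain vertex $V$ of $\mathcal U$, the matrix $\Sigma+\rho V$ has two distinct negative eigenvalues. A long epoch with $\hat\beta=\beta$ makes them positive one after the other. The last to become positive keeps growing under the combined pull of the $n-4$ remaining eigenvalues of order one. The algorithm responds by lowering $\hat\beta$ to a constant. Its next step is then so long that every entry is clipped, and it lands exactly on $V$.

### 3.1 A family of instances

Let $q$ be a prime and $d\ge2$ an integer, and put

$$\nu=q^{d-1},\qquad m=\frac{q^{2d}-1}{q-1},\qquad p=q\nu^2,\qquad\kappa=\frac pm,\qquad B=\frac{m-p}\nu,\qquad n=4m .$$

The family has two real parameters $R$ and $\beta$, always subject to

$$1\le R\le\nu,\qquad\beta\ge q\nu .$$

Unless stated otherwise, the constants in $O(\cdot)$ are absolute. We fix $q$ once and for all, large enough that the $O(1/q)$ errors below are as small as required. Note that $\nu\ge q$, $\kappa=1-O(1/q)$ and $B=\nu(1+O(1/q))$.

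Index the rows and columns of a matrix $M$ by the $m$ one-dimensional subspaces of $\mathbb F_q^{2d}$. An entry is $1$ if the two subspaces are orthogonal under a fixed nondegenerate alternating form, and $0$ otherwise. Then $M$ is symmetric with unit diagonal, and $N=J-M$ is the adjacency matrix of the symplectic graph. Counting the points of a hyperplane and of the intersection of two hyperplanes gives

$$Me=(m-p)e,\qquad M^2=\nu^2I+(m-p-\nu^2)J .$$

Put $P=J/m$, $Q=I-P$ and $H=MQ/\nu$. Then $HP=0$, $H^2=Q$ and $N=pP-\nu H$. The entries of $H$ are $-B/m$ where $N$ is $1$, and $q\nu/m$ elsewhere. Both $1$ and $-1$ are eigenvalues of $H$.

For $s=(s_0,s_1,s_2)$, let $[s]$ be the symmetric $4\times4$ circulant whose entry at cyclic distance $\ell\in\{0,1,2\}$ is $(Ts)_\ell$, where

$$Ts=\tfrac14\,(s_0+2s_1+s_2,\ \ s_0-s_2,\ \ s_0-2s_1+s_2).$$

Its eigenvalues are $s_0,s_1,s_1,s_2$, its eigenvectors do not depend on $s$, and $\|Ts\|_\infty\le\|s\|_\infty$.

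We view an $n\times n$ matrix as a $4\times4$ array of $m\times m$ blocks. A position has *type* $\ell$ if its block is at cyclic distance $\ell$. It is an *edge position* if $N$ has a $1$ at its place within the block.

Let $\mathcal A$ be the space of matrices $[s]\otimes P+[s']\otimes Q+[s'']\otimes H$. It is closed under spectral functions. Since $P,Q,H$ span the same space as the disjointly supported matrices $I$, $M-I$ and $N$, it is also closed under $\Pi$. So if $\Sigma,U_0\in\mathcal A$, all iterates lie in $\mathcal A$.

Define

$$\bar b=(10,10,6),\qquad\bar c=(-1,5,-5),\qquad\bar w=R\,(-4,-3,11),\qquad\sigma=(1,1,-1).$$

The vectors $T\bar b=(9,1,-1)$ and $T\bar c=(1,1,-4)$ both have sign pattern $\sigma=T(2,2,-2)$. Our instance is

$$\begin{gathered}V=[(2,2,-2)]\otimes(M-N),\qquad Y=[\bar b]\otimes Q+[\bar c]\otimes H,\\ \rho=5R/p,\qquad\Sigma=Y^\dagger+[\bar w]\otimes N/p-\rho V,\end{gathered}\tag{9}$$

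with $\alpha$ as in (4). Since $\|\Sigma+\rho U\|\le1/\alpha$ on $\mathcal U$, the bound $\alpha$ never affects $X(U)$. The entries of $V$ of type $\ell$ are $-\sigma_\ell$ at edge positions and $\sigma_\ell$ elsewhere.

For $U\in\mathcal A$, define $w(U)\in\mathbb R^3$ by $(\Sigma+\rho U)(I\otimes P)=[w(U)]\otimes P$. This map is affine, $\|w(U)-w(U')\|_\infty\le\rho\|U-U'\|_F$, and

$$w(V)=\bar w,\qquad w(0)=R\,(6,7,1)+O(R/q).$$

Let $\mathcal F$ be the set of $U\in\mathcal A$ that agree with $V$ at all non-edge positions. A point of $\mathcal F$ is determined by $w=w(U)$. It satisfies

$$\Sigma+\rho U=Y^\dagger+[w]\otimes N/p,\qquad U_{uv}=-\sigma_\ell+\frac{(T(w-\bar w))_\ell}{5R}\ \text{ at edge positions of type }\ell.\tag{10}$$

**Lemma 3.1.** *Let $U\in\mathcal A\cap\mathcal U$, $X=X(U)$ and $\xi_j=1/\max\{w_j(U),1/\beta\}$.*

*a) We have $X=[\xi]\otimes P+[b]\otimes Q+[c]\otimes H$ with $b=\bar b+O(1/q)$ and $c=\bar c+O(1/q)$. The eigenvalues of $X$ on the range of $I\otimes Q$ lie in $[1/2,16]$. Moreover, $\Sigma\succ0$ and $\lambda(0)=\|\Sigma^{-1}\|\in[14,16]$.*

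*b) At edge positions, $X$ agrees with $[F]\otimes N/p$, where*

$$F=F(U):=\kappa(\xi-b-Bc)=\kappa\xi-\nu\bar c+O(\nu/q).\tag{11}$$

*At non-edge positions of type $\ell$,*

$$mV_{uv}X_{uv}\ge\sigma_\ell(T\xi)_\ell+q\nu/2.\tag{12}$$

*Also $\|X\|_F=O(\beta)$, and all entries of $X$ are $O(1+\beta/m)$.*

*c) If $\lambda(U)\le\nu/4$, then $\frac34\nu\le F_0\le\frac32\nu$, $\|F\|_\infty\le6\nu$, and $mV_{uv}X_{uv}\ge\nu/2$ at all positions. If in addition the edge entries of $U$ lie in $[-0.9,0.9]$, then $\operatorname{gap}(U)\ge\nu$.*

*Proof.* On the range of $Q$, the matrices $I$, $M-I$ and $N$ have norm at most $\nu+1$. So on the range of $I\otimes Q$, the matrix $\Sigma+\rho U$ differs from $Y^\dagger$ by $O(R\nu/p)=O(1/q)$ in norm. The eigenvalues of $Y$ there are $\bar b_j\pm\bar c_j$, the smallest being $1$ and the largest $15$. Together with the value of $w(0)$, this proves a).

At an edge position of type $\ell$ we have $mX_{uv}=(T(\xi-b-Bc))_\ell$. At a non-edge position we have $mX_{uv}=(T(\xi-b+q\nu c))_\ell$, plus the term $m(Tb)_\ell$ on the diagonal of a block. The values of $T\bar b$ and $T\bar c$ now give (11), (12) and the bound on the entries. Also $\|X\|_F\le2\beta+16\sqrt n=O(\beta)$.

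The first assertions of c) follow from (11) and (12). All terms of the sum in (3) are nonnegative, and the $16mp$ edge positions contribute at least $\rho\cdot16mp\cdot0.1\nu/(2m)=4R\nu$. ∎

### 3.2 Reaching and leaving the vertex

**Lemma 3.2.** *Let $\nu\ge10^6\theta\varsigma_2^2R$. Suppose that step 1b restarts at a point $U\in\mathcal A\cap\mathcal U$ with $\lambda(U)\le100$. Then the next iterate is $V$, and step 1a restarts there with $\hat\beta=\beta$.*

*Proof.* We have $\hat\beta\le100\varsigma_2<\beta$. By Lemma 3.1c, at every position

$$\frac t{2\rho}V_{uv}X(U)_{uv}\ge\frac{t\kappa\nu}{20R}\ge2 .$$

Hence $U_0^{sd}=U_0^{ag}=V$, and so $U_1=V$. Finally, $\lambda(V)=\beta$ because $\bar w_0<0$. ∎

For the next two lemmas, let $U_k$ be generated by (5) from $U_0=V$, with $\hat\beta=\beta$ and without restarts. Put

$$w^k=w(U_k),\qquad h=\frac\kappa{\theta\beta R},\qquad K=\inf\{k:w_0^k>0\}.$$

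Then $t\kappa\beta=hR$ and $\sqrt h\le1/q$.

**Lemma 3.3.** *The index $K$ is finite, and the following hold.*

*a) $hA_K=8+O(1/q)$ and $w_0^{K+1}\ge w_0^K+R\sqrt h$.*

*b) $\lambda(U_k)=\beta$ and $\operatorname{gap}(U_k)\ge\nu$ for $k<K$.*

*c) $w_1^K,w_2^K\ge R/2$, and the edge entries of $U_K$ lie in $[-0.85,0.85]$.*

*d) If $\beta\ge m$, the non-edge entries of $\rho(U_K-V)$ are $O(R\sqrt h/m)$.*

*Proof.* Put $\tau_k=hA_k$, and consider only indices $k\le K$ with $\tau_k\le9$. For these, $k=O(h^{-1/2})$ and $\tau_k-\tau_{k-1}=ha_k=O(1/q)$. By (5),

$$U_k=\tilde U_k+\sum_{i<k}\frac{A_i}{A_k}(U_i^{sd}-U_i),\qquad\text{where}\quad\tilde U_k:=\frac1{A_k}\Big(A_0V+\sum_{i<k}a_{i+1}U_i^{ag}\Big).$$

Lemma 3.1b gives $\rho\|U_i^{sd}-U_i\|_F=O(hR)$, so

$$\rho\|U_k-\tilde U_k\|_F=O(R\sqrt h)=O(R/q).\tag{13}$$

If $\beta\ge m$, the same argument applied entrywise shows that the entries of $\rho(U_k-\tilde U_k)$ are $O(R\sqrt h/m)$.

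Let $\eta^i=\xi(U_i)/\beta\in[0,1]^3$. Then $\eta_j^i=1$ whenever $w_j^i\le0$, and (11) gives $tF(U_i)=hR(\eta^i+O(1/q))$. We prove by induction that, for $k<K$,

$$U_k^{ag}\in\mathcal F,\qquad w(U_k^{ag})=\bar w+t\sum_{i\le k}a_iF(U_i).\tag{14}$$

Assume (14) for all indices below $k$, where $k\le K$. Then $\tilde U_k\in\mathcal F$, and (13) yields

$$\frac{w^k-\bar w}R=\sum_{i<k}(\tau_i-\tau_{i-1})\Big(1-\frac{\tau_i}{\tau_k}\Big)\eta^i+O(1/q).\tag{15}$$

The weights in (15) form a Riemann sum with mesh $O(1/q)$. For $0\le x\le\tau_k$, those with $\tau_i\le x$ add up to $x-x^2/(2\tau_k)+O(1/q)$.

Formula (15) also holds at all earlier indices. It shows first that $w_2^i\ge1$, and hence $\eta_2^i=O(1/q)$, for $i\le k$. Since $\eta_0^i=1$ for $i<K$, we then obtain

$$\frac{w_0^k}R=-4+\frac{\tau_k}2+O(1/q),\qquad\frac{w_1^k}R\le-3+\frac{\tau_k}2+O(1/q),\qquad\frac{w_2^k}R=11+O(1/q).\tag{16}$$

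In particular, $\eta_1^i=1$ for all $i\le k$ with $\tau_i\le6-O(1/q)$.

Now let $k<K$, and put $\bar\eta=A_k^{-1}\sum_{i\le k}a_i\eta^i$. We have $\bar\eta_0=1$, $\bar\eta_1\ge2/3-O(1/q)$ and $\bar\eta_2=O(1/q)$. Therefore

$$\tfrac1{12}-O(1/q)\le\sigma_\ell(T\bar\eta)_\ell\le\tfrac34+O(1/q),\qquad\ell=0,1,2 .$$

By (12), the non-edge entries of $\sum_{i\le k}a_iX(U_i)$ have the signs of $V$, so $U_k^{ag}\in\mathcal F$. Before clipping, the edge entries of $U_k^{ag}$ equal

$$-\sigma_\ell+\tfrac{\tau_k}5\big((T\bar\eta)_\ell+O(1/q)\big).$$

These lie in $(-1,1)$, so they are not clipped, and (14) follows. Since (14) is exact, the error constants do not grow during the induction.

By (16), $K$ is finite and $\tau_K=8+O(1/q)$. As $\Pi$ is nonexpansive,

$$w_0(U_K^{ag})=w_0(U_{K-1}^{ag})+O(R/q)=4R+O(R/q).$$

Using $K+3=\sqrt{32/h}\,(1+O(1/q))$, we get

$$w_0^{K+1}-w_0^K=\frac2{K+3}\big(w_0(U_K^{ag})-w_0^K\big)+O(hR)=R\sqrt h\,\big(\sqrt2+O(1/q)\big).$$

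This proves a). Statement d) follows from $\tilde U_K\in\mathcal F$.

Each edge entry of a matrix in $\mathcal A$ is repeated at least $p^2$ times. So by (13), formula (10) with $w=w^k$ gives the edge entries of $U_k$ up to $O(1/q)$. For $k<K$, those of type $1$ equal $-1+\tau_k/40+O(1/q)<0$. The corresponding $8mp$ entries of $X(U_k)$ are at least $\nu/m$ by (11), because $\xi_0=\beta$ and $\xi_2\le1$. With (3), this proves b).

Finally, (15) gives $w_1^K/R\ge-3+6-36/16-O(1/q)$. Thus $w^K=R(0,s,11)+O(R/q)$ for some $s\in[3/4,1]$. Up to $O(1/q)$, the edge entries of $U_K$ have absolute values $(10-2s)/20$, $0.8$ and $(18-2s)/20$. These are at most $0.825$, which proves c). ∎

By statement b), an epoch that starts at $V$ with $\hat\beta=\beta$ reaches $U_K$ without a restart. We can also prescribe the value of $w_0$ at that point.

**Lemma 3.4.** *Let $R$ range over $[R_1,R_2]\subseteq[1,\nu]$, and let $\beta(R)\ge q\nu$ and $\omega(R)$ be continuous. Suppose that $0<\omega\le R\sqrt h$ throughout and that $h(R_1)\ge2h(R_2)$. Then $w_0^K=\omega$ for some $R$.*

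*Proof.* Each $w_0^k$ is continuous in $R$. Let $K'$ be the first index with $w_0^{K'}\ge\omega$. By Lemma 3.3a, $w_0^{K+1}>\omega$, so $K'\in\{K,K+1\}$. If the conclusion fails, then $w_0^{K'}>\omega$ for every $R$. Then $K'$ is locally constant, and hence constant. This contradicts $hA_{K'}=8+O(1/q)$. ∎

### 3.3 Cycling of the original algorithm

We say that the algorithm *cycles* on an instance if, for $U_0=0$ and every $\epsilon\le1$, it never terminates, its iterates are eventually periodic, and it restarts infinitely often.

**Theorem 3.5.** *Fix $\varsigma_1,\varsigma_2>1$, $\varsigma_3\in(0,1)$ and $\theta\ge1$. For arbitrarily large $n$ there are $\Sigma\succ0$ and $\rho>0$ such that VSMACS($\theta$) cycles, with $\alpha$ and $\beta$ given by (4).*

*Proof.* We use (9) with $R\in[\nu^{0.6},\nu^{0.8}]$ and let $d\to\infty$. In this proof the asymptotic notation may depend on $q$, $\theta$ and the $\varsigma_i$, and $\asymp$ denotes equality up to positive constant factors. Thus $m\asymp\nu^2$.

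We first estimate the three terms defining $\beta$ in (4). Since $1/\alpha=O(R)$, the first is at least $n^2\alpha\ge n$. By Lemma 3.1a, the second is at least $\operatorname{Tr}\Sigma^{-1}\ge(n-4)/2$, and the third lies in $[13(n-1),16n]$. So $q\nu\le m\le\beta\le64m$, and $\beta$ is continuous in $R$. Lemma 3.4 therefore provides an $R$ with

$$w_0^K=\omega:=R\sqrt h\asymp\sqrt R/\nu .$$

At $U_0=0$ we have $\lambda(0)\le16\le\varsigma_3\beta$, so step 1b restarts. By Lemma 3.2 the algorithm moves to $V$, and by Lemma 3.3 it continues to $U_K$. There $\lambda(U_K)=1/\omega=o(\nu)$, so step 1b restarts with $\hat\beta=\varsigma_2/\omega$.

Consider an epoch starting at a point $U$ with $x=w_0(U)$ and $\hat\beta=\varsigma_2/x$, so that $t\asymp x^2$. Assume that

- $\lambda(U)=1/x=o(\nu)$ and $x^2\nu=o(R)$;
- the edge entries of $U$ lie in $[-0.89,0.89]$;
- the non-edge entries of $\rho(U-V)$ are $o(x^2\nu/m)$.

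By Lemma 3.1c, both projections in the first iteration clip all non-edge entries to those of $V$. The edge entries move by $O(x^2\nu/R)=o(1)$ and are not clipped. Hence the next iterate $U^+$ lies in $\mathcal F$, and

$$w(U^+)=w(U)+\tfrac23tF(U)+o(x^2\nu).$$

Thus $w_0$ increases by an amount $\asymp x^2\nu$, while $w_1$ and $w_2$ change by $o(R)$.

By Lemma 3.3c and d, this applies to $U=U_K$, because $\omega^2\nu\asymp R/\nu$ and $\omega=o(R/\nu)$. The next iterate $U'$ has $x':=w_0(U')\asymp R/\nu=o(1)$. So $\lambda(U')=1/x'=o(1/\omega)$, and step 1b restarts again.

The argument now applies to $U'$, because $x'^2\nu\asymp R^2/\nu=o(R)$. The next iterate $U''$ has $w_0(U'')\asymp R^2/\nu\to\infty$. Hence $\lambda(U'')\le16=o(1/x')$, and step 1b restarts a third time. By Lemma 3.2 the algorithm returns to $V$ and restarts with $\hat\beta=\beta$, a state it has already visited.

By Lemmas 3.1c and 3.3b, the gap is at least $\nu>1$ at every point visited. So step 2 never stops the run. ∎

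### 3.4 Cycling for safety factors of order $\sqrt n$

When $\theta$ is comparable to $\nu$, the growth of $w_0$ takes many epochs. We control them through an exact reduction to one variable. In this subsection

$$\beta=q\nu,\qquad R\in[1,2].$$

Since $\sigma_\ell(T\xi)_\ell\ge-\beta/2$, inequality (12) shows that an epoch starting in $\mathcal F$ stays in $\mathcal F$. As long as no edge entry is clipped, (5) gives

$$w(U_k)=w(U_0)+t\sum_{i<k}\pi_{ki}F(U_i),\qquad\pi_{ki}=\frac{A_i+a_i(A_k-A_i)}{A_k}>0.\tag{17}$$

The sums $C_k=\sum_{i<k}\pi_{ki}$ obey $A_{k+1}C_{k+1}=A_k(C_k+1+a_{k+1})$. Hence, for $k\ge1$,

$$C_k=\frac{k(3k+13)}{24},\qquad C_{k+1}\le3C_k,\qquad\max\{A_{k-1},\,C_{k-1}+1\}\le2C_k.\tag{18}$$

Put

$$\gamma=\max\{10,\varsigma_2,1/\varsigma_3\},\qquad r=\frac1{\varsigma_2\varsigma_3},\qquad x_-=\frac\gamma\nu,\qquad x_+=\frac1{100},$$

and assume that $x_-<x_+$. By (10), on $\mathcal F$ the coefficients $b_0$ and $c_0$ depend only on $x=w_0$, through

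$$b_0Q+c_0H=\big((\bar b_0Q+\bar c_0H)^\dagger-xH/(q\nu)\big)^\dagger .$$

Their derivatives in $x$ are $O(1/(q\nu))$. So for $x\in[x_-,x_+]$ we have $F_0=\psi(x)$, where the function $\psi(x)=\kappa(1/x-b_0-Bc_0)$ does not depend on $R$ and satisfies

$$\tfrac34\nu\le\psi(x)\le\tfrac32\nu,\qquad|x\psi'(x)|\le\nu/10+1\le\psi(x)/3.\tag{19}$$

Extend $\psi$ by the constant $\psi(x_+)$ beyond $x_+$. For $x\ge x_-$ define

$$\phi_k(x)=x+\frac{x^2}{\theta\varsigma_2^2}\sum_{i<k}\pi_{ki}\,\psi(\phi_i(x)),\qquad k(x)=\min\{k\ge1:\phi_k(x)\ge rx\},\qquad\Phi(x)=\phi_{k(x)}(x).$$

The map $\Phi$ will describe the effect of one epoch on $w_0$. It may be discontinuous, but it omits no values.

**Lemma 3.6.** *Every $y\ge\Phi(x_-)$ equals $\Phi(x)$ for some $x\ge x_-$. Moreover, $\Phi(x_-)\le\Lambda x_-$, where $\Lambda=\max\{1+\gamma,6r\}$.*

*Proof.* We claim that $s\le\phi_k(sx)/\phi_k(x)\le s^3$ for $s\ge1$. Suppose this holds for all indices $i<k$. By (19), $\log\psi$ is $\frac13$-Lipschitz as a function of $\log x$, so $\psi(\phi_i(sx))/\psi(\phi_i(x))\in[1/s,s]$. Replacing $x$ by $sx$ thus multiplies every term of $\phi_k$ by a factor in $[s,s^3]$, which proves the claim.

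So $\phi_k(x)/x$ is continuous and nondecreasing. It follows that $k(x)$ is nonincreasing and right-continuous, and that $\Phi$ is right-continuous.

Let $\bar x=\inf\{x\ge x_-:\Phi(x)\ge y\}$, which is finite because $\Phi(x)>x$. Then $\Phi(\bar x)\ge y$, with equality if $\bar x=x_-$. Otherwise let $k=k(\bar x)$. For $x_-\le x<\bar x$, either $k(x)=k$, or $k(x)>k$ and $\phi_k(x)<rx\le\Phi(x)$. In both cases $\phi_k(x)\le\Phi(x)<y$. Letting $x\uparrow\bar x$ gives $\Phi(\bar x)\le y$.

For the second assertion take $x=x_-$. If $k(x)=1$, then $\Phi(x)-x\le x^2\nu=\gamma x$. If $k(x)\ge2$, then (18) and (19) give $\Phi(x)-x\le6(\phi_{k(x)-1}(x)-x)<6(r-1)x$. ∎

**Theorem 3.7.** *For all $\varsigma_1,\varsigma_2>1$ and $\varsigma_3\in(0,1)$ there is a constant $\mu>0$ with the following property. Whenever $1\le\theta\le\mu\sqrt n$, VSMACS($\theta$) cycles on some instance of (1) of order $n$ with $\Sigma\succ0$, and the gap is at least $\mu\sqrt n$ at every iterate.*

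*Proof.* First let $n=4m$. Assume that $\nu/\theta$ exceeds a constant, depending only on the $\varsigma_i$, so large that

$$\nu\ge2\cdot10^6\theta\varsigma_2^2,\qquad\varsigma_3\beta\ge16,\qquad\Lambda x_-\le\min\{x_+,(2\theta q\nu)^{-1/2}\}.$$

Starting from $x_+$, take preimages under $\Phi$ by Lemma 3.6 for as long as the current point exceeds $\Phi(x_-)$. The process stops, since $\Phi(x)-x$ has a positive lower bound on $[x_-,\infty)$. We obtain points

$$x_-\le x_0<x_1<\dots<x_s=x_+,\qquad x_{j+1}=\Phi(x_j),\qquad x_0\le\Lambda x_- .$$

They do not depend on $R$, and $x_0\le R\sqrt h$ for all $R\in[1,2]$. By Lemma 3.4 we can choose $R$ so that $w_0^K=x_0$.

As before, the algorithm goes from $0$ to $V$ and then to $U_K$, which now lies in $\mathcal F$. Since $\lambda(U_K)=1/x_0\le\nu/\gamma$, step 1b restarts there with $\hat\beta=\varsigma_2/x_0$. We claim that the following restarts are by step 1b, at points with $w_0=x_1,\dots,x_s$.

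We argue by induction over the iterations, maintaining that no edge entry has been clipped and that $w_1,w_2\ge1/4$. In the epoch that starts with $w_0=x_j$ and $\hat\beta=\varsigma_2/x_j$, formula (17) gives

$$w_0(U_k)=\phi_k(x_j)\in[x_j,x_{j+1}]\qquad\text{for }k\le k(x_j).$$

So $\lambda(U_k)=1/\phi_k(x_j)$, which is smaller than $\hat\beta$ and at most $\nu/10$. Step 1a therefore does not apply, and step 1b first applies at $k=k(x_j)$.

By Lemma 3.1c and (18), the iterates of this epoch, and the points $U_k^{sd}$ and $U_k^{ag}$ computed without clipping their edge entries, have $w$-coordinates within

$$12\,t\nu\,C_{k(x_j)}\le16(x_{j+1}-x_j)$$

of those of its starting point. These amounts sum to at most $0.16$ over all the epochs. By Lemma 3.3c and (10), $w_1$ and $w_2$ stay above $1/4$, and all edge entries stay in $[-0.9,0.9]$. This completes the induction.

At the last of these restarts, $\lambda=1/x_+=100$. By Lemma 3.2 the algorithm returns to $V$ and restarts with $\hat\beta=\beta$. The gap is at least $\nu$ throughout, by Lemmas 3.1c and 3.3b.

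For general $n$, take the largest $d$ with $4m\le n$, so that $\nu\ge\sqrt{n/(8q^3)}$. Extend $\Sigma$ by an identity block and recompute $\alpha$. The new diagonal entries of $U$ become $1$ in the first iteration and stay there, and the other new entries remain $0$. The new eigenvalues of $X(U)$ are at most $1$, so the run on the original block is unchanged. For small enough $\mu$, the condition $1\le\theta\le\mu\sqrt n$ implies $d\ge2$, the assumed lower bound on $\nu/\theta$, and $\nu\ge\mu\sqrt n$. ∎

## 4 Concluding remarks

Theorems 2.3 and 3.7 show that, for any fixed $\varsigma_1,\varsigma_2,\varsigma_3$, the safety factor needed for convergence on all instances of order $n$ is $\Theta(\sqrt n)$. Theorem 3.5 covers the values $\varsigma_1=\varsigma_2=1.05$, $\varsigma_3=0.95$ and $\epsilon=0.1$ used in [10]. The assumption of finitely many updates in the convergence result of that paper therefore cannot be removed. Remark 2.4 restores convergence at the price of one Cholesky factorization per iteration.

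It was also observed numerically in [10] that the largest eigenvalue of the primal iterate stays in $[\lambda_{\max}(X^*),\hat\beta)$ whenever $\hat\beta>\lambda_{\max}(X^*)$, and the general case was left open. It fails on the orbit of Theorem 3.5. The derivation of (4) uses the inequality $\|X^*\|_F\le e^T|X^*|e$, which is strict for $n\ge2$, so $\beta>\lambda_{\max}(X^*)$. Yet $\lambda(U_k)=\hat\beta=\beta$ during the long epoch of every period.

Our instances are very large and highly symmetric, and the analysis assumes exact arithmetic. They do not conflict with the good performance reported for random data. We have not determined the smallest order at which the original algorithm can cycle, or the best constant in front of $\sqrt n$.
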